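# OPTIMAL BLOCK-ITERATIVE SCHEMES FOR NETWORKED VARIATIONAL INEQUALITIES UNDER AN ARBITRARY PRESCRIBED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality governed by a sum of Lipschitzian monotone mappings, each held by one user of a network, when the projection onto the feasible set is available. At each step only a block of users can be contacted. The sequence of blocks, called the control, is arbitrary but known in advance. For every control we determine the best worst-case accuracy of deterministic methods in an infinite-dimensional Hilbert space. The answer is exact up to an absolute factor for monotone mappings on a ball. It is exact up to absolute constants in the exponent for strongly monotone mappings whose moduli are at most half their Lipschitz constants. We also determine the corresponding accelerated rates for gradient mappings. A self-adaptive scheme converges strongly for boundedly Lipschitzian and strongly monotone mappings whenever each user is contacted infinitely often, and asymptotically attains the order of the non-accelerated exponent.

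*2020 Mathematics Subject Classification:* 47J20, 47J25, 65K15, 90C25, 90C60

*Keywords and phrases:* Variational inequality; block-iterative scheme; networked system; lower complexity bound.

## 1. Introduction

Throughout, $C$ is a non-empty closed convex subset of a real Hilbert space $H$, and $L=\{1,\dots,m\}$ is a set of users. User $i$ holds a monotone mapping $F_i:H\to H$. The manager of the network has to find

$$p_*\in C\ \text{ such that }\ \langle Fp_*,p-p_*\rangle\ge0\quad\forall p\in C,\qquad F=\sum_{i\in L}F_i. \tag{1}$$

For gradient mappings this is the resource allocation model studied by Iiduka [12]. When $C$ is the set of common fixed points of many nonexpansive mappings, Buong and Dang [5] treated it by a self-adaptive version of Yamada's hybrid steepest-descent method [24],

$$x^{k+1}=\mathcal T^k_s\cdots\mathcal T^k_1(I-t_k\mu_kF)x^k, \tag{2}$$

where each $\mathcal T_t^k$ averages one block of the constraints. They proved strong convergence for boundedly Lipschitzian and strongly monotone $F$. However, every iteration of (2) needs $Fx^k$, and so waits for all users. Recent decentralized methods with adaptive or user-dependent steps [6, 17] also proceed in common rounds.

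If only a block of users answers at each step, how accurately can (1) be solved, and how does this depend on the blocks? Earlier work approaches this question from two sides.

The first side gives convergence and upper bounds. Combettes and Eckstein [7] proved convergence for monotone inclusions with bounded delays and bounded gaps between activations. For gradients, there are rates in terms of the largest delay [10], the number of sweeps through all users [15], or the observed delays [23]. Local delays and user-dependent periods enter the bounds of [9, 25]. Sliding methods evaluate different summands at different frequencies by means of nested loops, either for two summands [14] or with constants depending on the number of summands [13].

The second side gives lower bounds. These concern the total number of evaluations of summands with a common Lipschitz constant [21], a constant delay [2], or stochastic problems with a given dependency graph [22] or given computing speeds [20]. We know of no result that determines the optimal rate for (1) for an individual sequence of blocks.

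We determine it here for every such sequence. A *control* is a sequence of subsets $L^0=L,L^1,\dots,L^n$ of $L$, and user $i$ is *contacted* at step $k$ if $i\in L^k$. The contacts of user $i$ divide $\{0,\dots,n\}$ into intervals, each running from one contact to just before the next, or to $n$. We call them the *windows* of that user.

Let $F_i$ be $l_i$-Lipschitzian and $\eta_i$-strongly monotone, with $l_i>0$ and $0\le\eta_i\le l_i$. Put $\Lambda=\sum l_i$ and $\eta=\sum\eta_i$. For a window $W$ of user $i$, write $l_W,\eta_W,F_W$ for $l_i,\eta_i,F_i$. Sums over $W$ run over all windows of all users. For $\nu\in[0,\infty)^{n+1}$, let $\nu(W)=\sum_{k\in W}\nu_k$ and $|\nu|=\sum_k\nu_k$. Define

$$\mathcal E_q=\min_{|\nu|=1}\sum_Wl_W\,\nu(W)^{q+1} \tag{3}$$

and, for $\eta>0$,

$$\Psi_q=\max\{|\nu|:\Phi_q(\nu)\le\eta|\nu|\},\qquad \Phi_q(\nu)=\sum_Wl_W\,\nu(W)\big(e^{\nu(W)}-1\big)^q. \tag{4}$$

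Here $q=1$ refers to general monotone mappings and $q=2$ to gradients of convex functions.

Let $H$ be infinite-dimensional, let $P_C$ be available, and let the control be known in advance. If $\eta>0$, $\eta_i\le l_i/2$ and the initial distance to $p_*$ is at most $R$, we prove that the least worst-case squared error of a deterministic method lies between

$$e^{-20\Psi_q}R^2\qquad\text{and}\qquad 8e^{-\Psi_q/64}R^2 .$$

If $\eta=0$ and $C$ is a ball of radius $R$, the least worst-case gap ($q=1$) or error in the objective ($q=2$) lies between $\mathcal E_qR^2/2200$ and $32^q\mathcal E_qR^2$. None of the constants depends on the number of users or on the control. For periodic contacts and ill-conditioned problems, it follows that the rate is governed by a weighted mean of the periods rather than by the longest period.

Section 2 collects the tools. Section 3 contains the scheme, the upper and lower bounds, and a self-adaptive version for boundedly Lipschitzian mappings. Section 4 evaluates particular controls and treats fixed point constraints.

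## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $B(z,R)$ for a closed ball. The following terms are used.

- $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. The value $\eta=0$ is allowed and means monotone.
- $F$ is *boundedly Lipschitzian* if it is Lipschitzian on every bounded set.
- In the case $q=2$ we assume $F_i=\nabla f_i$ and put $f=\sum f_i$. For $x\in C$, let
$$\operatorname{err}_1(x)=\sup_{u\in C}\langle Fu,x-u\rangle,\qquad \operatorname{err}_2(x)=f(x)-\inf_Cf .$$
- A *method* is a deterministic rule that knows $C$, a starting point $z^0\in C$, the control and all constants. At step $k$ it sends finitely many points to each user $i\in L^k$ and receives the values of $F_i$ at them. The points may depend in any way on the answers from earlier steps. After step $n$ it returns a point $\hat x\in C$.

**Lemma 2.1** ([11]). *If $F$ is boundedly Lipschitzian and $\eta$-strongly monotone with $\eta>0$, then (1) has exactly one solution.*

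**Lemma 2.2** ([18]). *Let $X,Y$ be non-empty convex subsets of Euclidean spaces, with $X$ compact. If $\Omega:X\times Y\to\mathbb R$ is continuous, concave in the first variable and convex in the second, then $\max_X\inf_Y\Omega=\inf_Y\max_X\Omega$.*

**Lemma 2.3.** *We have $0<\mathcal E_q\le\Lambda$. If $\eta>0$, then $0<\Psi_q\le(\eta/\mathcal E_q)^{1/q}$, and $\Phi_q(\nu)\ge\eta|\nu|$ whenever $|\nu|=\Psi_q$.*

*Proof.* The first claim is clear from (3). The second follows from $\Phi_q(\nu)\ge\mathcal E_q|\nu|^{q+1}$ and $\Phi_q(\varepsilon\nu)=o(\varepsilon)$. If the last failed, a slightly larger multiple of $\nu$ would satisfy the constraint in (4). □

**Lemma 2.4.** *Let $\chi(s)=4\sinh^2(s/2)-s^2$. For $s\ge0$,*

$$\tfrac14\sqrt{\chi(s)}\ge s(e^{s/20}-1),\qquad \tfrac18\big(2\sinh(s/2)-s\big)\ge s(e^{s/20}-1)^2 .$$

*Proof.* Use $(N+4)!\le24\cdot5^NN!$ and $(N+3)!\le6\cdot4^NN!$ in the Taylor series. This gives

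$$\chi(s)\ge\frac{s^4}{12}\cosh\frac s5\ge\frac{s^4}{24}e^{s/5},\qquad 2\sinh\frac s2-s\ge\frac{s^3}{24}\cosh\frac s8\ge\frac{s^3}{48}e^{s/8}.$$

Now apply $e^x-1\le xe^x$ with $x=s/20$. □

## 3. Main results

For a window $W$, let $W^-$ be the preceding window of the same user, and let $\widehat W$ be the union of $W$ with that user's preceding and following windows. Terms involving a missing window are omitted. The scheme is as follows.

**Step 1.** Take $z^0\in C$ and weights $t_0,\dots,t_n>0$. Put $\theta_k=\sum_{j<k}t_j$, $\theta_W=\theta_{1+\max W}$, $A_k=1+\eta\theta_k$, and

$$\kappa_W=\begin{cases}l_W,&q=1,\\ 4l_W\,t(W)/\theta_W,&q=2,\end{cases}\qquad M_W=\kappa_W\,t(W).$$

The weights must satisfy

$$r_k:=A_k-\sum_{W:\,k\in\widehat W}M_W\ge\tfrac12A_k,\qquad 0\le k\le n. \tag{5}$$

Start with $k=0$.

**Step 2.** For each $W$ with $\min\widehat W=k$, put $c_W=z^k$. If $q=1$, let $g_W=F_Wc_W$. If $q=2$, let

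$$g_W=F_Wy_W-\eta_Wy_W,\qquad y_W=\frac1{\theta_W}\Big(\sum_{j<k}t_jx^j+t(W^-)c_{W^-}+t(W)c_W\Big).$$

**Step 3.** Compute

$$x^k=P_C\left(\frac{\sum_{W\ni k}(\kappa_Wc_W-g_W)}{(q-1)\eta+\sum_{W\ni k}\kappa_W}\right).$$

For each $W$ with $\max W=k$, define

$$a_W=\frac1{t(W)}\sum_{j\in W}t_jx^j,\qquad b_W=\begin{cases}a_W-(F_Wa_W-g_W)/l_W,&q=1,\\ a_W,&q=2.\end{cases}$$

**Step 4.** Let $\mathcal S_k=\{W:\max\widehat W=k\}$ for $k<n$, and $\mathcal S_n=\emptyset$. Compute

$$z^{k+1}=P_C\left(\frac{r_kz^k+\eta t_kx^k+\sum_{W\in\mathcal S_k}M_Wb_W}{r_k+\eta t_k+\sum_{W\in\mathcal S_k}M_W}\right).$$

If $k<n$, increase $k$ and go to Step 2. The outputs are $z^{n+1}$ and $\bar x=\theta_{n+1}^{-1}\sum_kt_kx^k$.

This is a method in the sense of Section 2. At step $0$ only the values $F_iz^0$ are requested. At a later contact the user receives at most two points: $c_W$ or $y_W$ for the window that will begin at its next contact, and, if $q=1$, the point $a_W$ for the window that has just ended. Neither answer is used before that user's next contact. So the scheme also works when every answer after step $0$ is delayed until the next contact.

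Step 3 has the aggregated form used in [8]. The point $b_W$ for $q=1$ is Tseng's correction [19], and $y_W$ adapts the accelerated step of [3]. Steps 2 and 4 couple these devices across overlapping windows: each window borrows a mass $M_W$ at $c_W$ and returns it at $b_W$. Condition (5) says that at most half of the total mass $A_k$ is on loan.

**Lemma 3.1.** *For $u\in C$, put $D(u)=\sum_WM_W(\|b_W-u\|^2-\|c_W-u\|^2)$. Then*

$$\tfrac12A_{n+1}\|z^{n+1}-u\|^2\le\|z^0-u\|^2+\eta\sum_kt_k\|x^k-u\|^2+D(u).$$

*Proof.* Let $h(x)=\|x-u\|^2$, let $d_k$ be the denominator in Step 4, and let $\omega_k=\sum_{\min\widehat W=k}M_W$. By (5),

$$r_0+\omega_0=1,\qquad d_k=r_{k+1}+\omega_{k+1}\quad(k<n),\qquad d_n\ge\tfrac12A_{n+1}.$$

Since $h$ is convex and $h(P_Cx)\le h(x)$,

$$d_kh(z^{k+1})\le r_kh(z^k)+\eta t_kh(x^k)+\sum_{W\in\mathcal S_k}M_Wh(b_W).$$

Sum over $k$. We have $\sum_k\omega_kh(z^k)=\sum_WM_Wh(c_W)$, and each window lies in at most one $\mathcal S_k$. The claim follows. □

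**Lemma 3.2.** *Let $G_1(u)=\langle Fu,\bar x-u\rangle$ and $G_2(u)=f(\bar x)-f(u)$. For all $u\in C$,*

$$\tfrac12A_{n+1}\|z^{n+1}-u\|^2+2\theta_{n+1}G_q(u)\le\|z^0-u\|^2. \tag{6}$$

*For $q=1$, Lipschitz continuity may be replaced by the conditions $l_i\ge\eta_i$ and*

$$\|F_Wa_W-F_Wc_W\|\le l_W\|a_W-c_W\|\quad\text{for all }W. \tag{7}$$

*Proof.* By Lemma 3.1, it suffices to show that

$$D(u)+\eta\sum_kt_k\|x^k-u\|^2+2\theta_{n+1}G_q(u)\le0. \tag{8}$$

The characterization of the projection in Step 3 gives

$$\Big\langle(q-1)\eta x^k+\sum_{W\ni k}\big(\kappa_W(x^k-c_W)+g_W\big),\,x^k-u\Big\rangle\le0 .$$

Multiply by $t_k$, sum over $k$, and group the terms by windows. With $v_W=\sum_{k\in W}t_k\|x^k-a_W\|^2$, we obtain

$$(q-1)\eta\sum_kt_k\langle x^k,x^k-u\rangle+\sum_W\Big[\kappa_Wv_W+t(W)\langle\kappa_W(a_W-c_W)+g_W,a_W-u\rangle\Big]\le0. \tag{9}$$

*Case $q=1$.* Here $\kappa_W(a_W-c_W)+g_W=l_W(b_W-c_W)+F_Wa_W$. Dropping the index $W$,

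$$2\langle b-c,a-u\rangle=\|b-u\|^2-\|c-u\|^2+\|a-c\|^2-\|a-b\|^2,$$

and $\|a-b\|\le\|a-c\|$ by (7). Hence (9) yields

$$D(u)+2\sum_W\big[l_Wv_W+t(W)\langle F_Wa_W,a_W-u\rangle\big]\le0 .$$

Use strong monotonicity, $l_W\ge\eta_W$, and the identity $v_W+t(W)\|a_W-u\|^2=\sum_{k\in W}t_k\|x^k-u\|^2$. They show that each bracket is at least

$$\sum_{k\in W}t_k\big(\langle F_Wu,x^k-u\rangle+\eta_W\|x^k-u\|^2\big).$$

The windows of each user partition $\{0,\dots,n\}$, so (8) follows.

*Case $q=2$.* Fix a user $i$ and let $\tilde f=f_i-\frac{\eta_i}2\|\cdot\|^2$. This function is convex, and $g_W=\nabla\tilde f(y_W)$. Let $\ell_W\le\tilde f$ be its linearization at $y_W$. Put

$$\bar x_W=\theta_W^{-1}\sum_{k\le\max W}t_kx^k,\qquad \delta_W=t(W)(a_W-c_W).$$

Then $\theta_W\bar x_W=\theta_{W^-}\bar x_{W^-}+t(W)a_W$ and $\theta_W(\bar x_W-y_W)=\delta_{W^-}+\delta_W$. Since $\tilde f\le\ell_W+\frac{l_i}2\|\cdot-y_W\|^2$,

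$$\begin{aligned}\theta_W\tilde f(\bar x_W)&\le\theta_{W^-}\ell_W(\bar x_{W^-})+t(W)\ell_W(a_W)+\frac{l_i}{2\theta_W}\|\delta_{W^-}+\delta_W\|^2\\&\le\theta_{W^-}\tilde f(\bar x_{W^-})+t(W)\big(\tilde f(u)+\langle g_W,a_W-u\rangle\big)+\frac{l_i\|\delta_{W^-}\|^2}{\theta_{W^-}}+\frac{l_i\|\delta_W\|^2}{\theta_W}.\end{aligned}$$

Note that $4l_i\|\delta_W\|^2/\theta_W=M_W\|a_W-c_W\|^2$. Summing over windows and users, and using the convexity of $\|\cdot\|^2$, we get

$$2\theta_{n+1}G_2(u)\le\eta\sum_kt_k(\|x^k\|^2-\|u\|^2)+\sum_W\big[2t(W)\langle g_W,a_W-u\rangle+M_W\|a_W-c_W\|^2\big].$$

Now double (9), discard $v_W\ge0$, and substitute

$$2\langle x,x-u\rangle=\|x\|^2-\|u\|^2+\|x-u\|^2,\qquad 2\langle a-c,a-u\rangle=\|a-c\|^2+\|a-u\|^2-\|c-u\|^2.$$

Together with the preceding inequality, this gives (8). □

The next lemma turns the averaged conditions in (3) and (4) into a bound valid at every step.

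**Lemma 3.3.** *Let $\varphi$ be continuous and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$. Suppose that $\nu\ne0$, $\gamma>0$ and $\sum_Wl_W\nu(W)\varphi(\nu(W))\le\gamma|\nu|$. Then there is a vector $\mu$ with positive entries such that $|\mu|\ge|\nu|/2$ and*

$$\sum_{W:\,k\in\widehat W}l_W\varphi(\mu(W))\le16\gamma,\qquad0\le k\le n. \tag{10}$$

*Proof.* Let $U(k)=\sum_{W:\,k\in\widehat W}l_W\varphi(\nu(W))$. Apply $a\varphi(b)+b\varphi(a)\le a\varphi(a)+b\varphi(b)$ to each pair of adjacent windows of a user. This gives

$$\sum_k\nu_kU(k)=\sum_Wl_W\nu(\widehat W)\varphi(\nu(W))\le3\gamma|\nu|.$$

So the set $Z=\{k:U(k)\le6\gamma\}$ has $\nu(Z)\ge|\nu|/2$. Let $\mu$ equal $\nu$ on $Z$ and vanish elsewhere.

Given $k$, let $k^-\le k\le k^+$ be the nearest elements of $Z$ on the two sides, when they exist. If $k\in\widehat W$ and $\mu(W)>0$, then the interval $\widehat W$ contains $k^-$ or $k^+$. The left side of (10) is therefore at most $U(k^-)+U(k^+)\le12\gamma$. Finally, add a small positive number to every entry of $\mu$. □

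**Theorem 3.4.** *For $q=1,2$ and every control, there are weights satisfying (5), depending only on the control, the $l_i$ and $\eta$, with the following properties.*

*(a) If $\eta>0$, then $\|z^{n+1}-p_*\|^2\le8e^{-\Psi_q/64}\|z^0-p_*\|^2$.*

*(b) If $\eta=0$ and $C\subset B(z^0,R)$, then $\operatorname{err}_q(\bar x)\le32^q\mathcal E_qR^2$.*

*Proof.* We specify the weights through their partial sums $\theta_k$. For a window $W=\{\alpha,\dots,\beta-1\}$,

$$M_W=l_W(\theta_\beta-\theta_\alpha)\quad(q=1),\qquad M_W\le16l_W\big(\sqrt{\theta_\beta}-\sqrt{\theta_\alpha}\big)^2\quad(q=2). \tag{11}$$

In both parts, $\mu$ comes from Lemma 3.3 and $s_k=\sum_{j<k}\mu_j$.

(a) Take $\varphi(s)=(e^s-1)^q$, $\gamma=\eta$ and a maximizer $\nu$ in (4). Define

$$\eta\theta_k=e^{s_k/32}-1\quad(q=1),\qquad\eta\theta_k=\sinh^2(s_k/40)\quad(q=2).$$

Fix $k$ and $i$. At most three windows of user $i$ satisfy $k\in\widehat W$, and their union is an interval $\{\alpha,\dots,\beta-1\}$ containing $k$. Let $\sum'$ denote summation over these windows, and put $d=s_\beta-s_\alpha$.

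By (11) and the inequality $\sinh(x+y)-\sinh x\le(e^y-1)\cosh x$ for $x,y\ge0$,

$$\textstyle\sum'M_W\le\dfrac{l_iA_\alpha}\eta(e^{d/32}-1)\quad(q=1),\qquad\sum'M_W\le\dfrac{16l_iA_\alpha}\eta(e^{d/40}-1)^2\quad(q=2).$$

For $0\le\varepsilon\le1/3$, convexity gives $e^{\varepsilon d}-1\le\varepsilon\sum'(e^{\mu(W)}-1)$. Since $A_\alpha\le A_k$ and $16\cdot3/40^2<1/32$, in both cases

$$\textstyle\sum'M_W\le\dfrac{A_k}{32\eta}\sum'l_i\varphi(\mu(W)).$$

Summing over $i$ and using (10), we obtain (5). Also $s_{n+1}\ge\Psi_q/2$, so $A_{n+1}\ge\frac14e^{\Psi_q/64}$. Now apply (6) with $u=p_*$, noting that $G_q(p_*)\ge0$.

(b) Take $\varphi(s)=s^q$, $\gamma=\mathcal E_q$ and a minimizer $\nu$ in (3). Define $\theta_k=s_k/(32\mathcal E_1)$ for $q=1$, and $\theta_k=s_k^2/(512\mathcal E_2)$ for $q=2$. Then (10) and (11) give (5). Since $s_{n+1}\ge1/2$, we have $2\theta_{n+1}\ge1/(32^q\mathcal E_q)$, and (6) completes the proof. □

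For the lower bound we need a difficult problem fitted to the given control. We obtain it from the minimax theorem. Let $e_0,\dots,e_{n+1}$ be the standard basis of $\mathbb R^{n+2}$, and put $X_k=\operatorname{span}(e_0,\dots,e_k)$ and $X_{-1}=\{0\}$.

**Lemma 3.5.** *Let $\eta>0$. There are a unit vector $\bar p\in\mathbb R^{n+2}$ and matrices $S_i$ with $\|S_i\|\le l_i/2$, skew-symmetric for $q=1$ and symmetric positive semidefinite for $q=2$, such that*

*(i) $S_iX_{k-1}\subset X_k$ whenever $i\in L^k$;*

*(ii) $\eta\bar p+\sum_iS_i\bar p\in X_0$;*

*(iii) $\bar p_{n+1}^{\,2}\ge e^{-20\Psi_q}$.*

*Proof.* Put $V=20\Psi_q$ and $\overline W=W\cup\{1+\max W\}$. For $\pi\in[0,\infty)^{n+2}$ and $\zeta\in\mathbb R^{n+2}$, let $\sigma_j=\sum_{k\in\overline W}\pi_k\zeta_k^j$ for $j=0,1,2$. Define

$$\psi_W(\pi,\zeta)=\tfrac14\sqrt{\sigma_0\sigma_2-\sigma_1^2}\quad(q=1),\qquad\psi_W(\pi,\zeta)=\tfrac18\big(\sqrt{\sigma_0\sigma_2}-\sigma_1\big)\quad(q=2).$$

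The square root of the determinant is concave on positive semidefinite $2\times2$ matrices. Hence, in both cases, $\psi_W$ is concave in $\pi$. It is also non-negative and positively homogeneous in $\pi$, and therefore non-decreasing in $\pi$.

Put $\bar p_k=\sqrt{\pi_k}$ and $\xi_k=\zeta_k\bar p_k$. Let $\mathcal K_W$ be the compact convex set of matrices of the required symmetry type that have norm at most $l_W/4$ and whose rows and columns vanish outside $\overline W\cap\operatorname{supp}\pi$. Then

$$\max_{K\in\mathcal K_W}\langle-K\bar p,\xi\rangle=l_W\psi_W(\pi,\zeta). \tag{12}$$

To see this, restrict all vectors to $\overline W\cap\operatorname{supp}\pi$. For $q=1$, the vector $-K\bar p$ ranges over all vectors orthogonal to $\bar p$ of norm at most $l_W\|\bar p\|/4$. For $q=2$, write $K=\frac{l_W}8(I-O)$ with $O$ symmetric and $\|O\|\le1$. A suitable reflection attains $\langle O\bar p,\xi\rangle=\|\bar p\|\|\xi\|$. This proves (12), which also shows that $\psi_W$ is convex and positively homogeneous in $\zeta$.

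Let $\Delta$ be the set of probability vectors $\pi$ with $\pi_{n+1}\ge e^{-V}$, and let

$$\Omega(\pi,\zeta)=\sum_Wl_W\psi_W(\pi,\zeta)-\eta\sum_k\pi_k\zeta_k .$$

*Claim. For every $\zeta$ with $\zeta_0=0$ there is $\pi\in\Delta$ with $\Omega(\pi,\zeta)\ge0$.*

If $\zeta_{n+1}\le0$, take $\pi=e_{n+1}$. Otherwise we may assume, by homogeneity, that $\zeta_{n+1}=e^V-1$. For $v\in(0,V]$, let $k(v)$ be the least $k\ge0$ with $\zeta_{k+1}\ge e^v-1$. The function $k(\cdot)$ is non-decreasing, and $\zeta_{k(v)}<e^v-1\le\zeta_{k(v)+1}$.

Let $\pi^v$ be the probability vector on $\{k(v),k(v)+1\}$ under which $\zeta$ has mean $e^v-1$. Set

$$\pi=\int_0^Ve^{-v}\pi^v\,dv+e^{-V}e_{n+1}.$$

Then $\pi\in\Delta$ and $\sum_k\pi_k\zeta_k=\int_0^V(1-e^{-v})\,dv+1-e^{-V}=V$.

Let $\nu_k$ be the length of $\{v:k(v)=k\}$, so that $|\nu|=V$. Fix a window $W$. The set $I_W=\{v:k(v)\in W\}$ is an interval of length $s=\nu(W)$. The vector $\pi'=\int_{I_W}e^{-v}\pi^v\,dv$ is supported in $\overline W$ and satisfies $\pi'\le\pi$. Its moments satisfy

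$$\sigma_0=\int_{I_W}e^{-v}dv,\qquad\sigma_1=s-\sigma_0\in[0,s],\qquad\sigma_2\ge\int_{I_W}e^{-v}(e^v-1)^2dv,$$

the last by Jensen's inequality. Consequently

$$\sigma_0\sigma_2-\sigma_1^2\ge\int_{I_W}e^{-v}dv\int_{I_W}e^vdv-s^2=\chi(s).$$

Since $\sqrt{x^2+\chi(s)}-x$ is non-increasing in $x$, we also have $\sqrt{\sigma_0\sigma_2}-\sigma_1\ge2\sinh(s/2)-s$. By Lemma 2.4,

$$\psi_W(\pi,\zeta)\ge\psi_W(\pi',\zeta)\ge s(e^{s/20}-1)^q.$$

As $|\nu/20|=\Psi_q$, Lemma 2.3 gives $\sum_Wl_W\psi_W(\pi,\zeta)\ge20\Phi_q(\nu/20)\ge\eta V$. This proves the claim.

By Lemma 2.2, a single $\pi\in\Delta$ satisfies $\Omega(\pi,\zeta)\ge0$ for all $\zeta$ with $\zeta_0=0$. Fix it. The corresponding $\bar p$ is a unit vector satisfying (iii).

Let $Y$ be the space of vectors supported in $\operatorname{supp}\pi\setminus\{0\}$, and let $Q=\{-\sum_WK_W\bar p:K_W\in\mathcal K_W\}$. By (12),

$$\max_{y\in Q}\langle y,\xi\rangle\ge\langle\eta\bar p,\xi\rangle\qquad\forall\xi\in Y.$$

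The set $Q$ is compact and convex, so separation gives $P_Y(\eta\bar p)\in P_YQ$. All the vectors involved vanish outside $\operatorname{supp}\pi$. Thus $\eta\bar p+\sum_WK_W\bar p\in X_0$ for some $K_W\in\mathcal K_W$.

Let $S_i$ be the sum of the $K_W$ over the windows of user $i$. Then (ii) holds. The sets $\overline W$ are pairwise disjoint for the even-numbered windows of a user, and also for the odd-numbered ones. Hence $\|S_i\|\le l_i/2$.

Finally, let $i\in L^k$. A window of user $i$ either ends before $k$, in which case $K_W$ has range in $X_k$, or begins at $k$ or later, in which case $K_W$ vanishes on $X_{k-1}$. This proves (i). □

**Theorem 3.6.** *Let $H$ be infinite-dimensional, $q\in\{1,2\}$ and $R>0$. Fix any control and any method.*

*(a) Let $\eta>0$, $\eta_i\le l_i/2$ for all $i$, and $C\supset B(z^0,R)$. There are affine mappings $F_i$ with the given constants, gradients if $q=2$, such that $\|z^0-p_*\|=R$ and*

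$$\|\hat x-p_*\|^2\ge e^{-20\Psi_q}R^2.$$

*(b) Let $\eta=0$ and $C=B(z^0,R)$. There are affine, monotone, $l_i$-Lipschitzian mappings $F_i$, gradients if $q=2$, such that*

$$\operatorname{err}_q(\hat x)\ge\mathcal E_qR^2/2200.$$

*Proof.* We may assume that $z^0=0$.

(a) Take $\bar p$ and $S_i$ from Lemma 3.5, and let $b=\eta\bar p+\sum_iS_i\bar p\in X_0$. For a linear isometry $U:\mathbb R^{n+2}\to H$, define

$$F_ix=US_iU^*x+\eta_i\big(x-RUb/\eta\big).$$

This mapping is $l_i$-Lipschitzian and $\eta_i$-strongly monotone, and it is a gradient if $q=2$. Moreover $F(RU\bar p)=0$, so $p_*=RU\bar p$.

We choose the columns $u_k=Ue_k$ by the resisting argument of [16]. Once the method has announced its points for step $k$, let $u_k$ be a unit vector orthogonal to $u_0,\dots,u_{k-1}$ and to all points announced so far.

Every point $x$ sent at step $k$ then satisfies $U^*x\in X_{k-1}$. By Lemma 3.5(i), the answers at that step depend only on $u_0,\dots,u_k$, so the construction is consistent. Finally, choose a unit vector $u_{n+1}$ orthogonal to the earlier columns, to all announced points and to $\hat x$. Then

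$$\|\hat x-p_*\|^2\ge\langle p_*,u_{n+1}\rangle^2\ge e^{-20\Psi_q}R^2 .$$

(b) Apply (a) to the same method, with the moduli $\eta'l_i/\Lambda$, where $\eta'=20^{-q}\mathcal E_q$. By Lemma 2.3, these moduli are at most $l_i/2$ and the corresponding $\Psi_q$ is at most $1/20$. Hence $\|\hat x-p_*\|^2\ge R^2/e$.

Strong monotonicity gives $\operatorname{err}_q(\hat x)\ge\frac{\eta'}{4}\|\hat x-p_*\|^2$ for $q=1$, on taking $u=(\hat x+p_*)/2$. Strong convexity gives the same bound with $\eta'/2$ for $q=2$. Since $800e<2200$, the claim follows. □

We now remove the need to know any constants, in the case $q=1$. Consider an infinite control in which every user is contacted infinitely often. Define the residual

$$\varrho(w)=\|w-y\|+\|Fw-Fy\|,\qquad y=P_C(w-Fw).$$

For an interval $I$ of steps, define $\Psi(I)$ by (4) with $q=1$, using the intersections of the windows with $I$. Write $\widehat\Psi(I)$ when estimates $\hat l_i,\hat\eta$ replace $l_i,\eta$. Steps 1–4 can be run on $I$ from any point $w$ at which all $F_iw$ are known. In the following scheme, values needed outside such runs are obtained by waiting until all users have been contacted.

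**Step A.** Choose $w\in C$ and $\hat\eta>0$, and set $j=1$. Stop whenever $\varrho(w)=0$.

**Step B.** If $j\in\{1,2,4,8,\dots\}$, take $w'$ with $\|w'-w\|=\varrho(w)$ and set $\hat l_i=\|F_iw'-F_iw\|/\varrho(w)$ for all $i$.

**Step C.** Take the shortest next interval $I$ with $\widehat\Psi(I)\ge256j$. On $I$, run the scheme of Theorem 3.4(a) from $w$, with the current estimates and the feasible set $C\cap B(w,j\varrho(w))$. Let $z$ be its output. Check (7) for every window of this run. If it fails for some users, double their $\hat l_i$ and repeat Step C.

**Step D.** If $\varrho(z)\le e^{-j}\varrho(w)$, replace $w$ by $z$ and double $\hat\eta$. Otherwise halve $\hat\eta$. Increase $j$ and go to Step B.

**Theorem 3.7.** *Let each $F_i$ be boundedly Lipschitzian and $\eta_i$-strongly monotone with $\eta_i>0$. Let the prescribed control contact every user infinitely often. Let $l_i$ be a Lipschitz constant of $F_i$ on some neighbourhood of $p_*$, and put $\Psi^{(n)}=\Psi(\{0,\dots,n\})$. Then $\Psi^{(n)}\to\infty$. Either Steps A–D stop at $p_*$, or the point $w^{(n)}$ held after step $n$ satisfies*

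$$\|w^{(n)}-p_*\|^2\le e^{-\Psi^{(n)}/5000}\quad\text{for all sufficiently large }n.$$

*Proof.* There are infinitely many steps, no two of which lie in one window. Placing mass $\log(1+\eta/\Lambda)$ on any finite number of them satisfies the constraint in (4). Thus $\Psi^{(n)}\to\infty$, and by the same argument the intervals in Step C exist. For fixed $j$, all $a_W$ and $c_W$ lie in a fixed ball, so Step C is repeated only finitely often.

For $y=P_C(w-Fw)$ we have

$$\eta\|y-p_*\|^2\le\langle Fy,y-p_*\rangle\le\langle Fy-Fw+w-y,y-p_*\rangle.$$

Hence

$$\|w-p_*\|\le(1+1/\eta)\varrho(w). \tag{13}$$

In particular, stopping occurs only at $p_*$. Assume that the scheme never stops. The function $\varrho$ is boundedly Lipschitzian and vanishes at $p_*$, and $\varrho(w)$ never increases.

Call phase $j$ successful if $w$ is replaced in Step D. For large $j$, the ball in Step C contains $p_*$ by (13). We always have $\hat l_i\ge\eta_i$. If also $\hat\eta\le\eta$, then Lemma 3.2 and Theorem 3.4(a) apply to the last run of the phase, with moduli $\eta_i\hat\eta/\eta$. They give $\|z-p_*\|\le\sqrt8\,e^{-2j}\|w-p_*\|$. Therefore every sufficiently late phase with $\hat\eta\le\eta$ is successful.

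It follows that eventually $\hat\eta\ge\eta/2$, and that at least $J/2-O(1)$ of the first $J$ phases are successful. Here and below, the constants in $O(\cdot)$ may depend on the problem and the initial data. The indices of those phases sum to at least $J^2/8-O(J)$. So after phase $J$,

$$\varrho(w)\le e^{-J^2/8+O(J)},\qquad\|w-p_*\|^2\le e^{-J^2/4+O(J)}. \tag{14}$$

Thus the balls in Step C shrink to $p_*$. From some execution of Step B onward, $\eta_i\le\hat l_i\le2l_i$, and only boundedly many doublings occur between two such executions. The first $J$ phases therefore contain $J+O(\log J)$ runs.

It remains to compare $J$ with $\Psi^{(n)}$. We use $\Phi_1(s\nu)\le s^2\Phi_1(\nu)$ for $0\le s\le1$, and three facts.

1. If $\hat l_i\le2l_i$ and $\hat\eta\ge\eta/2$, then $\Psi(I)\le4\widehat\Psi(I)$. To see this, replace a maximizer $\nu$ by $\nu/4$.

2. If $I$ lies in one window, then $\Psi(I)\le\log(1+\eta/\min_il_i)$, directly from (4).

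3. If intervals $I_r$ partition $I$, then $\Psi(I)\le2\sum_r\Psi(I_r)$. Indeed, let $\nu$ be a maximizer for $I$, with restrictions $\nu^r$. If $|\nu^r|\ge\Psi(I_r)$, Lemma 2.3 and scaling give $\Phi_1(\nu^r)\ge\eta|\nu^r|^2/\Psi(I_r)$. So in every case $\Phi_1(\nu^r)\ge2\eta(|\nu^r|-\Psi(I_r))$. Now sum and use $\sum_r\Phi_1(\nu^r)\le\Phi_1(\nu)\le\eta|\nu|$.

A run in a late phase $j$, without its last step, has $\Psi\le1024j$ by the first fact. Each run is accompanied by boundedly many waits for all users. Each wait, without its last step, lies in one window, and so does every single step. If step $n$ belongs to phase $J+1$, the second and third facts therefore give

$$\Psi^{(n)}\le1024J^2+O(J\log J).$$

Together with (14), this proves the theorem. □

**Remark 3.8.**

1. Theorem 3.6 allows any finite number of immediate evaluations at each contact. Theorem 3.4 uses at most two, answered only at the next contact. Under the hypotheses of Theorem 3.6, larger batches and prompt answers therefore change only the absolute constants.

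2. In Theorem 3.6 the control is fixed before the mappings. It does not cover blocks chosen in response to the answers. Nor does it cover blocks drawn at random after the mappings are fixed, where variance reduction can do better [1].

## 4. Applications

### 4.1 Networked systems

**Users with different response times.** Suppose that user $i$ is contacted at the multiples of $\tau_i$, and that every $\tau_i$ divides $n+1$. By Jensen's inequality, a constant vector $\nu$ is extremal in (3) and (4). Thus

$$\mathcal E_q=\frac{\sum_il_i\tau_i^q}{(n+1)^q},\qquad\Psi_q=(n+1)\rho_q,\quad\text{where}\quad\sum_il_i\big(e^{\rho_q\tau_i}-1\big)^q=\eta,\ \ \rho_q>0 .$$

If $\eta\max_i\tau_i^q\le\sum_il_i\tau_i^q$, the inequalities $x\le e^x-1\le2x$ on $[0,1]$ give

$$\Big(\frac1\eta\sum_il_i\tau_i^q\Big)^{1/q}\le\frac1{\rho_q}\le2\Big(\frac1\eta\sum_il_i\tau_i^q\Big)^{1/q}.$$

The quantity $1/\rho_q$ is the order of the number of steps needed for each digit of accuracy. Waiting for the slowest user would replace it by $(\Lambda/\eta)^{1/q}\max_i\tau_i$, which can be larger by an arbitrary factor.

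**Individual budgets.** Suppose that user $i$ may be contacted $N_i$ times, counting step $0$. Jensen's inequality gives $\mathcal E_q\ge\sum_il_i/N_i^q$, with equality for equally spaced contacts. In the setting of Theorem 3.6(b), the best accuracy over all prescribed controls and all methods is therefore, up to an absolute factor,

$$R^2\sum_i\frac{l_i}{N_i}\quad(q=1),\qquad R^2\sum_i\frac{l_i}{N_i^2}\quad(q=2).$$

This is a sliding bound for any number of summands, with constants independent of that number, together with a matching lower bound for prescribed controls.

**The order of contacts.** Take two users with $l_1=l_2=1$, each contacted $N$ times after step $0$. If they are contacted together, then $\mathcal E_q=2/(N+1)^q$. If all contacts of one precede all contacts of the other, then two windows cover all steps, and $\mathcal E_q\ge2^{-q}$ for every $N$. So the numbers of contacts alone do not determine the accuracy.

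### 4.2 Common fixed point constraints

Return to the setting of [5], where $C=\bigcap_i\operatorname{Fix}(T_i)$, user $i$ holds a nonexpansive mapping $T_i$, and $P_C$ is not available. Let the $F_i$ be monotone and boundedly Lipschitzian, and let $F$ be $\eta$-strongly monotone with $\eta>0$. Assume that we know a ball $B=B(z^0,R)$ containing $p_*$ and Lipschitz constants $l_i$ on $B$.

For $\beta>0$, apply Theorem 3.4(b), with $q=1$ and feasible set $B$, to the mappings $F_i+\beta l_i(I-T_i)$, treated as merely monotone. They are $(1+2\beta)l_i$-Lipschitzian on $B$, which suffices by (7). Let $p_\beta$ solve their variational inequality on $B$. Taking $u=(\bar x+p_\beta)/2$ in $\operatorname{err}_1$, we obtain

$$\|\bar x-p_\beta\|^2\le128(1+2\beta)\mathcal E_1R^2/\eta. \tag{15}$$

The classical argument of Browder [4] shows that $p_\beta\to p_*$ as $\beta\to\infty$. Indeed, $\langle x-T_ix,x-p_*\rangle\ge\frac12\|x-T_ix\|^2$ gives

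$$\eta\|p_\beta-p_*\|^2+\frac\beta2\sum_il_i\|p_\beta-T_ip_\beta\|^2\le\langle Fp_*,p_*-p_\beta\rangle .$$

So the residuals tend to zero, and by demiclosedness all weak cluster points of $p_\beta$ lie in $C$. The upper limit of the right side is then at most zero.

If every user is contacted infinitely often, then $\mathcal E_1\to0$ as $n\to\infty$, by Lemma 2.3 and the first paragraph of the proof of Theorem 3.7. Choose $\beta=\mathcal E_1^{-1/2}$ for the run of length $n$. By (15), the outputs of these runs converge strongly to $p_*$. This needs neither a bound on the gaps between contacts nor a regularity condition on the sets $\operatorname{Fix}(T_i)$. We make no claim of optimality in this case.

## 5. Conclusion

For a prescribed control and a feasible set with a computable projection, the quantities (3) and (4) determine what deterministic methods can achieve in infinite dimensions, in the sense of Theorems 3.4 and 3.6. One scheme attains these rates for monotone mappings and, with acceleration, for gradients. Its self-adaptive version asymptotically attains the order of the non-accelerated exponent for boundedly Lipschitzian and strongly monotone mappings.

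Two questions remain open here. One is whether the same rates can be attained with boundedly many evaluations per contact when the future blocks are unknown. The other is how much can be gained by choosing the blocks in response to the answers.
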